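# Howard's Policy Iteration on Reducible Mean-Payoff DMDPs: Exponential in the Worst Case, Polynomial After Edge Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov decision process (DMDP) is a weighted directed graph in which a controller picks one edge per step. Under the mean-payoff objective, solving a DMDP amounts to finding cycles of maximum mean weight. Howard's policy iteration is a standard method for this task, and it was recently shown to need exponentially many iterations on general graphs. We study it on reducible graphs, the class that contains the control-flow graphs of goto-free programs.

Its worst case depends on the direction of the edges, although the cycle means do not. If the edges of a reducible DMDP with $n$ vertices and loop nesting depth at most $d$ are reversed, then Howard's algorithm stops within $O(dn^2)$ iterations, for all weights and all initial policies. This is tight for fixed $d\ge2$. Without the reversal, it can take $2^{\Omega(n)}$ iterations from all but a $2^{-\Omega(n)}$ fraction of the initial policies. The examples have nesting depth two, out-degree at most two, bounded treewidth, and $O(n)$-bit weights.

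## 1 Introduction

**Deterministic Markov Decision Processes.** In a DMDP, a controller walks forever through a finite weighted graph and tries to maximize the long-run average weight [Puterman 1994]. It is optimal to move to a reachable cycle of maximum mean and stay there. Howard's algorithm [Howard 1960] keeps one outgoing edge per vertex, and in each iteration every vertex moves to the edge that currently looks best.

**Applications.** In quantitative verification, the graph is often the control-flow graph of a program, and the weights measure resource use [Chatterjee et al. 2015]. For goto-free programs these graphs have small treewidth [Thorup 1998]. They are also *reducible*, meaning that every loop is entered through a single vertex [Hecht and Ullman 1974].

**Motivation.** Howard's algorithm is among the fastest methods in experiments [Dasdan 2004]. Asadi, Chatterjee and de Raaij [2025] point to the contrast between this performance and the worst-case bounds, and they discuss the role of the initial policy. This suggests two questions. Does the structure of programs protect the algorithm? Can slow runs be avoided by starting elsewhere, for example at a random policy?

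**Previous Work on Howard's Policy Iteration.** Exponential lower bounds were proved for games by Friedmann [2009] and for stochastic MDPs by Fearnley [2010]. For a fixed discount factor, the algorithm is strongly polynomial [Ye 2011; Hansen et al. 2013]. For mean-payoff DMDPs, Hansen and Zwick [2010] proved a quadratic lower bound, and Asadi et al. [2025] obtained one with polynomial weights.

**Recent Results on Howard's Policy Iteration.** The closest earlier result is due to Zhong and Ye [2026, Theorem 5.1]. They give strongly connected mean-payoff DMDPs, with at most four actions per state, on which the algorithm takes $2^{\Omega(n)}$ iterations from a specified initial policy. This refutes the conjecture of Hansen [2012] that the number of edges bounds the number of iterations.

**Previous Work on DMDPs.** Karp [1978] finds an optimal cycle in $O(nm)$ time, where $m$ is the number of edges. Several modifications of Howard's rule are strongly polynomial on discounted DMDPs. They switch one vertex at a time [Post and Ye 2015], unfreeze vertices one by one [Madani 2002], or veto certain new cycles [Qiao et al. 2026]. Madani's analysis treats policy iteration as Newton's method when all cycles pass through one vertex, and it is the closest precursor of our upper bound.

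**Our Contributions.** We answer both questions negatively, and we show that reversing the edges removes the exponential behavior on every reducible graph. We call the reverse of a reducible graph *co-reducible*. Table 1 compares the bounds.

| | Graphs | Initial policies | Iterations |
|---|---|---|---|
| Asadi et al. [2025] | dense, polynomial weights | two standard choices | $\Omega(n^2)$ |
| Zhong and Ye [2026] | out-degree $\le4$ | a specified one | $2^{\Omega(n)}$ |
| Theorem 3.1 | all co-reducible, depth $d$ | all | $O(dn^2)$ |
| Theorem 3.2 | reducible, depth 2, out-degree $\le2$, bounded treewidth | all but a $2^{-\Omega(n)}$ fraction | $2^{\Omega(n)}$ |
| Theorem 3.3 | co-reducible, depth 2 | a specified one | $\Omega(n^2)$ |

*Table 1: Bounds for Howard's algorithm on mean-payoff DMDPs.*

**Significance.** The upper bound concerns the unmodified algorithm, is independent of the weights, and allows any number of disjoint and nested loops. It applies directly to programs built from sequencing, `if` and `while`. After one reversal, it applies to every reducible control-flow graph. It does not improve on Karp's running time; its purpose is to give a guarantee for Howard's algorithm.

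The lower bound shows that some such step is necessary. Ordinary `break` statements already allow $2^{\Omega(\sqrt n)}$ iterations, and random restarts do not help. Together, the bounds give an exponential gap between a graph and its reverse.

**Technical Novelty.** Howard's algorithm passes information against the direction of the edges. If a loop can be left through only one vertex, its interior sees the outside through one number, the value of that vertex, and this number never decreases. We combine this observation with piecewise linear path functions, as used in parametric shortest paths [Karp and Orlin 1981].

A loop with many exits can instead be reset and read from outside. As in Friedmann [2009] and Fearnley [2010], our lower bound is a binary counter. Two loops take turns holding the count, and each computes all bits of its next count at once from the weight of a single path through the other. Three further gadgets start the counter from almost any policy.

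## 2 Preliminaries

We use the formulation of the algorithm in Asadi et al. [2025].

**Deterministic Markov Decision Processes.** A DMDP is a directed graph $(V,E)$ with $n$ vertices and integer edge weights $w$, in which every vertex has an outgoing edge. The *mean* of a cycle is its weight divided by its length. The optimal value of a vertex is the largest mean of a cycle reachable from it.

**Policies, Values and Potentials.** A policy $\sigma$ selects a successor $\sigma(v)$ for every vertex $v$. Following $\sigma$ from $v$ leads to a cycle, whose mean is the *value* $\mathrm{val}^\sigma(v)$. The *head* of a cycle is its vertex of least index. The *potential* $\mathrm{pot}^\sigma$ vanishes at the heads and satisfies, at every vertex,
$$\mathrm{pot}^\sigma(v)=w(v,\sigma(v))-\mathrm{val}^\sigma(v)+\mathrm{pot}^\sigma(\sigma(v)).\tag{1}$$
The *label* of $v$ is the pair $(\mathrm{val}^\sigma(v),\mathrm{pot}^\sigma(v))$. Pairs are compared lexicographically.

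**Howard's Policy Iteration.** The *appraisal* of an edge $(v,u)$ under $\sigma$ is
$$\big(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\big).$$
The policy $\sigma_{t+1}$ selects at each vertex an edge of maximum appraisal under $\sigma_t$. Ties go to the current edge, and then to the successor of least index. The algorithm stops when nothing changes, and the last policy is optimal [Puterman 1994]. The number of iterations is the number of policies visited. We call $t$ the *time* and write $\mathrm{val}_t$ and $\mathrm{pot}_t$.

**Reducible Graphs.** A *loop decomposition* is built recursively. The *outermost loops* are the strongly connected components that contain a cycle. In each loop $S$, a vertex $y_S$ is chosen. The *children* of $S$ are the outermost loops of the graph induced by $S\setminus\{y_S\}$. The *depth* is the largest number of loops that contain one vertex.

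- A graph is *reducible* of depth $d$ if it has a decomposition of depth at most $d$ in which every edge entering a loop $S$ ends at $y_S$.
- A graph is *co-reducible* of depth $d$ if it has such a decomposition in which every edge leaving a loop $S$ starts at $y_S$.

Flow graphs that are reducible in the classical sense [Hecht and Ullman 1974] satisfy the first definition, with the loop headers as the vertices $y_S$.

The following facts are standard. We include a proof for completeness.

**Lemma 2.1.** *Call a cycle of $\sigma_{t+1}$ new if it is not a cycle of $\sigma_t$.*

1. *The mean of a new cycle exceeds the value of each of its vertices at time $t$.*
2. *The label of $v$ at time $t+1$ is at least the appraisal at time $t$ of every edge out of $v$. In particular, labels never decrease, and the label of a switching vertex increases.*
3. *If the algorithm visits distinct policies $\sigma_t,\dots,\sigma_{t+n}$, then one of the last $n$ has a new cycle.*

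*Proof.* By (1), the appraisal of the current edge equals the label. So the chosen edge has appraisal at least the label, with strict inequality at a switch. Hence $\mathrm{val}_t$ is nondecreasing along the edges of $\sigma_{t+1}$, and it equals a constant $\lambda$ on each cycle of $\sigma_{t+1}$. Summing the inequalities between second components around the cycle shows that its mean is at least $\lambda$, strictly so if the cycle is new. This proves Item 1.

Let $u=\sigma_{t+1}(v)$. We have just seen that $\mathrm{val}_{t+1}(v)\ge\mathrm{val}_t(u)$. In case of equality, $u$ reaches an old cycle along a path on which $\mathrm{val}_t$ is constant. Summing along this path to the head gives $\mathrm{pot}_{t+1}(u)\ge\mathrm{pot}_t(u)$. Now (1) gives Item 2.

If Item 3 fails, every cycle of $\pi=\sigma_{t+n}$ is a cycle of $\sigma_t$. By Item 2 and induction on $j$, a vertex at distance $j$ from its head under $\pi$ has at least its $\pi$-label at time $t+j$. Since $j\le n-1$, no vertex switches in the last step, a contradiction. ∎

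## 3 Overview of Results

Our two main results are the following.

**Theorem 3.1 (Upper Bound).** *On a co-reducible DMDP with $n$ vertices and depth $d$, Howard's algorithm performs at most $8dn^2+4n$ iterations, for all weights and all initial policies.*

**Theorem 3.2 (Lower Bound).** *For every $k\ge1$ there is a strongly connected reducible DMDP $P_k$ of depth two with $\Theta(k)$ vertices, out-degree at most two, treewidth $O(1)$, and $O(k)$-bit weights, with the following property. From at least a $1-3\cdot2^{-k}$ fraction of the initial policies, Howard's algorithm performs at least $2^{k+2}$ iterations before any vertex attains its optimal value.*

*The same property holds for a DMDP $P'_k$ with $O(k^2)$ vertices and treewidth at most three, which is the control-flow graph of a program built from `skip`, sequencing, `if`, `loop` and unlabeled `break`.*

The upper bound is tight for every fixed $d\ge2$.

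**Theorem 3.3.** *For every $n\ge3$ there are a co-reducible DMDP of depth two with $4n+1$ vertices and an initial policy from which Howard's algorithm performs at least $(n-2)(n+4)$ iterations.*

**Corollary 3.4.** *A reducible mean-payoff DMDP of depth $d$ can be solved with $O(dn^2)$ iterations in total, by running Howard's algorithm on the reverses of its strongly connected components.*

*Proof.* The reverse of each component that contains a cycle is co-reducible of depth $d$, and reversal preserves cycle means. So the runs yield an optimal cycle of each such component. It remains to route every vertex to the best of these cycles that it can reach. ∎

## 4 Polynomial Upper Bound

### 4.1 Critical Values

Fix a co-reducible DMDP with its loop decomposition. An edge $(y_S,u)$ with $u\in S$ is a *loop edge* of $S$. All other edges are *forward*. Every cycle uses a loop edge of the smallest loop that contains it, so the forward edges form an acyclic graph.

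A simple path from $v\in S$ to $y_S$ stays in $S$. It uses only forward edges: after a loop edge of a smaller loop $S'$, it could leave $S'$ only by revisiting $y_{S'}$.

The *$\lambda$-weight* of a path is its weight minus $\lambda$ times its length. For $v\in S$, let $F_S(v,\lambda)$ be the maximum $\lambda$-weight of a forward path from $v$ to $y_S$. Define
$$\Phi_S(\lambda)=\max\{\,w(y_S,u)-\lambda+F_S(u,\lambda) : (y_S,u)\text{ is a loop edge of }S\,\}.$$
This is a maximum of affine functions with slopes in $\{-1,\dots,-|S|\}$. It therefore has at most $|S|-1$ breakpoints and exactly one zero. We call these numbers the *critical values* of $S$.

For an outermost loop $H$, the critical values of all loops $S\subseteq H$ divide the real line into single points and open intervals. We call these the *zones* of $H$.

Fix an open zone $J$ and a loop $S\subseteq H$. A vertex $v\in S$ is *stable in $S$* if $F_S(v,\cdot)$ is affine on $J$. It is *settled in $S$* at time $t$ if $\sigma_t$ leads it to $y_S$ along a path that is optimal for every $\lambda\in J$.

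If one affine function lies below another on $J$ and touches it at a point of $J$, then the two coincide. Hence a path from a stable vertex that is optimal for one $\lambda\in J$ is optimal on all of $J$. Its subpaths are then optimal on $J$ as well, so all its vertices are stable.

### 4.2 Howard's Algorithm on Co-reducible DMDPs

**Intuition.** While the values stay in one open zone, the best cycle through each $y_S$ does not change, and the algorithm assembles it from back to front. Once it is assembled, taking a loop edge would move the value out of the zone.

**Formal Argument.**

**Lemma 4.1.** *Let $J$ be an open zone of $H$. Suppose that $\mathrm{val}_t(v)\in J$ for all $v\in H$ and $t_0\le t\le t_1$. Then for every loop $S\subseteq H$ and all $t$ with $t_0+2|S|-1\le t\le t_1$:*

1. *$\sigma_t(y_S)\notin S$;*
2. *every vertex that is stable in $S$ is settled in $S$.*

*Proof.* We use induction on $|S|$ and consider only times up to $t_1$. Write $y=y_S$. Let $s$ be the size of a largest child of $S$, or $0$ if there is none. Put $t'=t_0+\max(2s-1,0)$.

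From time $t'$ on, both items hold for all loops properly inside $S$. So all vertices of $S\setminus\{y\}$ use forward edges and reach $y$. They share the value $\lambda_t=\mathrm{val}_t(y)\in J$. By (1), any vertex compares its edges into $S$ by the $\lambda_t$-weight of the edge followed by the current path to $y$.

*Proof of Item 2.* Suppose that $v$ is stable in $S$ and lies in a child $S'$. Its optimal path passes through $y_{S'}$. Thus $v$ is stable in $S'$, and $y_{S'}$ is stable in $S$. By induction, from time $t'$ on, $v$ is settled in $S$ whenever $y_{S'}$ is.

It therefore suffices to treat the vertices $y_{S'}$ of the children, together with the vertices of $S\setminus\{y\}$ that lie in no child. List them as $v_1,v_2,\dots$ so that forward paths lead from larger to smaller indices. We show by induction on $j$ that, if $v_j$ is stable, it is settled from time $t'+j$ on.

Let $(v_j,u)$ begin a path that is optimal on $J$, and let $t\ge t'+j-1$. The vertex $u$ is stable. It is either $y$, or an earlier listed vertex, or a vertex of a child $S'$ whose $y_{S'}$ is listed earlier. In each case it is settled at time $t$.

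The edge chosen by $v_j$ for time $t+1$ is forward and is at least as good as $(v_j,u)$. So this edge, followed by the current path, is optimal at $\lambda_t$. No inner vertex of that path switches, because a switch would use a forward edge and give a strictly better path. Hence $v_j$ is settled at time $t+1$.

The list has at most $|S|-\max(s,1)$ entries. So Item 2 holds from time $t_0+|S|+s-1$ on.

*Proof of Item 1.* Let $t\ge t_0+|S|+s-1$, and suppose that $\sigma_{t+1}(y)=u\in S$. Since $\Phi_S$ is affine on $J$, a cycle that attains $\Phi_S(\lambda_t)$ attains $\Phi_S$ on all of $J$. The successor of $y$ on such a cycle is stable, hence settled.

It follows that the chosen edge $(y,u)$, followed by the current path from $u$, also attains $\Phi_S(\lambda_t)$. Thus $u$ is stable, and it is settled at time $t+1$. The cycle of $\sigma_{t+1}$ through $y$ therefore has $\lambda$-weight $\Phi_S(\lambda)$ for every $\lambda\in J$. Its mean $\mathrm{val}_{t+1}(y)$ lies in $J$, and so it is a zero of $\Phi_S$. But $J$ contains no critical value.

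So Item 1 holds from time $t_0+|S|+s\le t_0+2|S|-1$ on. ∎

*Proof of Theorem 3.1.* For an outermost loop $H$, let $\Lambda_H(t)$ be the largest value in $H$ at time $t$. It never decreases, so it changes zone at most $2\sum_{S\subseteq H}|S|$ times. Divide the run into maximal *epochs* in which no $\Lambda_H$ changes zone. Since $\sum_S|S|\le dn$, there are at most $2dn+1$ epochs.

Consider an epoch that starts at time $a$. By Lemma 2.1(2) and strong connectivity, all vertices of $H$ have value at least $\Lambda_H(a)$ from time $t_0=a+n-1$ on. For the rest of the epoch, their values thus lie in the zone of $\Lambda_H$.

- If this zone is a point, Lemma 2.1(1) excludes new cycles in $H$ after time $t_0$.
- If it is open, Lemma 4.1(1) excludes all cycles in $H$ from time $t_0+2n-1$ on.

So the epoch has no new cycle from time $a+3n-2$ on. By Lemma 2.1(3), it contains fewer than $4n$ policies. The total is at most $4n(2dn+1)$. ∎

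### 4.3 Tightness

We use the deceleration lane of Asadi et al. [2025]. Their lane is reset through edges that lead to the self-loops. Here it is reset by the change in value, which keeps the graph co-reducible.

*Proof of Theorem 3.3.* The vertices, in index order, are $b_1,\dots,b_{2n},t_1,\dots,t_n,d_1,\dots,d_n$ and $y=d_{n+1}$. Put $\varepsilon_j=2(10n)^{n-j}$. The edges are:

- $d_j\to d_{j+1}$, $b_i\to b_h$ for $h<i$, and $t_j\to b_i$ for $i\le2j$, all of weight $0$;
- from every $b_i$ and every $t_h$ to every $d_j$ with $j\le n$, of weight $-\varepsilon_j/2$;
- $t_j\to t_j$ of weight $-\varepsilon_j$, and $y\to t_j$ of weight $-5n\varepsilon_1$.

The graph is strongly connected, and the only cycles avoiding $y$ are self-loops. So it is co-reducible of depth two.

*Phase $j$* starts at a policy in which $y$ and $t_j$ choose $t_j$, while all $b_i$ and all $t_h$ with $h>j$ choose $d_j$. We start in phase 1 and show that, for $j\le n-2$, phase $j+1$ starts $2j+5$ steps after phase $j$. Summing over $j$ gives the bound.

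Every cycle through $y$ has mean below $-\varepsilon_1$. So $y$ and $t_j$ keep their edges until a better self-loop appears. Measure potentials relative to $b_1$, in units of $\varepsilon_j$. We claim that after $s$ steps, $b_i$ has potential $\min(i-1,s)$, and each $t_h$ with $h>j$ and $2h\ge s$ has potential $s$.

This holds for $s=0$. If it holds for $s$, the second components of the appraisals are as follows.

- An edge to $b_i$ gets $1+\min(i-1,s)$.
- An edge to $d_j$ gets $0$, and edges to the other $d$-vertices get less.
- The self-loop at such a $t_h$ gets a number strictly between $s$ and $s+1$.

By the tie-breaking rule, each $b_i$ and each such $t_h$ moves to $b_{s+1}$ if it has that edge. The other $b_i$ keep their edges, and a $t_h$ with $2h=s$ takes its self-loop.

So $t_{j+1}$ takes its self-loop in step $2j+3$, and $y$ moves to it in step $2j+4$. During these steps, the $t_h$ with $h\ge j+2$ are still climbing the lane.

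The value of $y$ is now $-\varepsilon_{j+1}$. Every current path through the lane pays $\varepsilon_j/2=5n\varepsilon_{j+1}$ on entering $d_j$, which outweighs any difference in length. So in step $2j+5$, all $b_i$ and all $t_h$ with $h\ge j+2$ move to $d_{j+1}$. ∎

## 5 Exponential Lower Bound

### 5.1 DMDP Construction

Put
$$Q=2^{k+1},\qquad U=10Q,\qquad Y=(12k+2)U,\qquad R=350k,\qquad L=2R+2.$$
An *arc* is a path whose inner vertices have one outgoing edge. Its weight is placed on its first edge. Some weights below are fractions. Multiplying all weights by $2L$ makes them integers and does not change the run.

**Bodies.** There are two headers $y_0,y_1$ and two bodies. Throughout, $\alpha\in\{0,1\}$ and $\beta=1-\alpha$. Body $\alpha$ starts with an arc $y_\alpha\to r_1$ of weight $\alpha$. It continues with $k$ *stages* and ends with two vertices, $f=r_{k+1}$ and $g=g_\alpha$.

Stage $i$ consists of a vertex $r_i$ and six *cells*. Each cell has its own vertices $u,v,v',e_0,e_1,e_2$. We write $u^+$ for the vertex $u$ of the next cell of the stage, or for $r_{i+1}$ in the sixth cell. For the $j$-th cell of stage $i$, put
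$$p=p_i+2jU,\quad\text{where } p_i=12(k-i)U,$$
$$q_0=0,\qquad q_1=4Q-2^i+\tfrac32,\qquad q_2=4Q-2^{i+1}+\tfrac32.$$
Thus $3Q<q_2<q_1<4Q$, and every cell of a later stage has $p\le p_i$. The arcs are as follows.

| Vertex | First arc | Weight | Second arc | Weight |
|---|---|---|---|---|
| $r_i$ | $r_{i+1}$ (*zero arc*) | $0$ | $u$ of the first cell (*one arc*) | $2^i$ |
| $u$ | $u^+$ | $0$ | $v$ | $-p$ |
| $v$ | $v'$ | $0$ | $e_2$ | $-U$ |
| $v'$ | $e_0$ | $0$ | $e_1$ | $-2Y$ |
| $e_h$ | $u^+$ | $0$ | $y_\beta$ | $q_h$ |
| $f$ | $g$ | $0$ | $y_\beta$ | $-Y$ |
| $g$ | return path to $y_\alpha$ | see below | $y_\beta$ | $-4Q$ |

Arcs to $y_\beta$ are called *exits*.

The table describes $B=37k+2$ vertices. Sort them topologically, stage by stage, and give them the *levels* $R-B+1,\dots,R$. For this body, give $y_\alpha$ level $0$ and $y_\beta$ level $R+1$. The length of each arc, apart from the return path, is the difference of its levels. Let $\Sigma$ be the sum of the absolute weights of these arcs over both bodies, and put $M=10\Sigma$.

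**Alarms.** An *alarm* with parameters $(\ell,\Delta,\theta)$ is a path $a_\ell\to\dots\to a_0$ of zero-weight edges, followed by a zero-weight arc of length $\ell$ to an end vertex. Each $a_j$ with $j\ge1$ also has a *bail-out* arc to the end vertex, of length $2j$ and weight $-\Delta-\theta(\ell-j)$. The route without a bail-out and the route that bails out at $a_\ell$ both have length $2\ell$.

**Return Paths.** Put $\theta_0=-(2Q+\frac32)/L$ and $\theta_1=-1/(2L)$. The return path of body 0 contains the alarm $Z_0=(90k,3Q,\theta_0)$. That of body 1 contains the alarms $Z_1=(90k,3Q,\theta_1)$ and $Z_*=(81k,M,\theta_0)$ in series. Each return path starts with a zero-weight arc, chosen so that the total length is $R+2$ when each alarm contributes $2\ell$.

**The Two DMDPs.** In $P'_k$, all arcs are internally disjoint. It has $O(k^2)$ vertices. Up to runs of `skip` statements, it is the control-flow graph of the following program, where `*` is a choice of the controller and each alarm is a nest of `if` statements.

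```
program = loop { loop { body }; loop { body } }
body    = stage; ...; stage; test; test; alarms
stage   = if * { cell; cell; cell; cell; cell; cell }
cell    = if * { if * { test } else { if * { test } else { test } } }
test    = if * { break }
```

Without its exits, a body with its return path is series-parallel. Adding the other header to every bag of a tree decomposition gives width three. The two decompositions can be joined at bags that contain both headers, and subdividing edges does not increase the width.

To obtain $P_k$, merge the exits of each body by identifying inner vertices at equal distance from their common target. Do the same with the bail-outs of each alarm. This changes no length or weight of an arc, so one analysis covers both graphs.

The graph $P_k$ has $\Theta(k)$ vertices. Lay out each body by level and each alarm along its path. Only $O(1)$ edges cross any position, so the treewidth is $O(1)$.

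Both graphs are strongly connected. Deleting $y_0$ leaves one loop, which is entered only at $y_1$. Deleting $y_1$ as well leaves no cycle. So both are reducible of depth two.

**Cycles.** Within body $\alpha$, a path from $y_\alpha$ to $g$ has weight at most $Q-2+\alpha$. A path from $y_\alpha$ to $y_\beta$ has length $R+1$, and its weight $D$ satisfies
$$D\le-3Q-1,\qquad\text{and}\qquad D\le-15Q\ \text{ unless it exits at } g.\tag{2}$$
An *outer* cycle consists of two such paths, so it has length $L$ and weight below $-6Q$. Every other simple cycle is an *inner* cycle, made of one body and its return path. A policy has either one cycle or two inner cycles.

Every bail-out has weight below $-\Delta+Q\le-2Q$. So the optimal value is $(Q-1)/L$.

### 5.2 Policies

An alarm is *closed* if $a_\ell$ bails out, and *open* if none of its vertices does. An initial policy is *good* if, in each of the three alarms, at least one of $a_1,\dots,a_k$ bails out. At least a $1-3\cdot2^{-k}$ fraction of all policies are good.

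A *word* is an even integer $x=\sum_{i=1}^k x_i2^i$ with $x_i\in\{0,1\}$. A cell is *free* if $u$ chooses $u^+$. It is *locked* if $u$ chooses $v$ and $e_0,e_1,e_2$ all exit. We use three properties of a body.

- It *shows $x$* if the path from its header reaches $g$, passes only through free cells, and takes the one arc at $r_i$ exactly when $x_i=1$. This path has weight $\alpha+x$.
- It is *calm with profile $(\kappa_1,\dots,\kappa_k)$* if the following hold. The vertex $f$ chooses $g$. In every cell, $v'$ chooses $e_0$, and $e_0$ exits only if $e_1$ and $e_2$ do. In stage $i$, the first $\kappa_i$ cells are locked and the others are free.
- It is *armed for $x$* if it is calm with zero profile and the following hold in every cell. The vertex $v$ chooses $v'$, and $e_0$ chooses $u^+$. In stage $i$, the condition "$e_1$ exits and $e_2$ does not" holds exactly when $x_i=1$.

### 5.3 Howard's Algorithm on $P_k$

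**Intuition.** The algorithm visits inner cycles of weight $0,1,2,\dots$, alternating between the two bodies every four steps. A zero bit survives because its cells are locked, and they become free only one per step. Just before the last cell becomes free, $e_1$ and $e_2$ compare the higher bits of their own body with the count shown by the other body. The two outcomes determine the next value of the bit.

When the other body closes its cycle, all exits become attractive. This turns the recorded outcomes into new locks. The alarms let an arbitrary policy settle first, and then they start the count at zero.

**Formal Argument.** We treat the alarms, then a single body, and then the interaction of the bodies.

**Lemma 5.1.** *Let $\lambda$ be the current value of the end vertex of an alarm.*

1. *If $\lambda<\theta$ and $j$ is the least index such that $a_j$ bails out, then exactly $a_{j+1},\dots,a_\ell$ bail out after one step.*
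2. *If $\lambda>\theta$, or if the alarm is open, then it is open after one step.*

*Proof.* All routes reach the end vertex, so they are compared by $\lambda$-weight. Relative to the route without a bail-out, the route that bails out at $a_j$ has $\lambda$-weight $-\Delta+(\lambda-\theta)(\ell-j)$. This is negative, because $\lambda-\theta<4Q/L$ and $\ell<L/4$. It increases with $j$ if $\lambda<\theta$, and it decreases with $j$ if $\lambda>\theta$. Both items follow. ∎

From time 1 on, every alarm in our runs will be closed or open. Each return path then has length $R+2$, and we denote its weight by $b_\alpha$. If the path from $y_\alpha$ exits body $\alpha$, we denote its weight up to $y_\beta$ by $D_\alpha$.

Suppose that there is only one cycle, and let $c$ be its weight. By (1), the appraisal of returning at $g_\alpha$ minus that of exiting there equals
$$b_\alpha+4Q-D_\beta\qquad\text{if the path from }y_\beta\text{ exits},\tag{3}$$
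$$b_\alpha+4Q+D_\alpha-c\qquad\text{if the path from }y_\alpha\text{ exits}.\tag{4}$$

The other choices in body $\alpha$ depend on the outside only through one number $X_\alpha$. If there is one cycle, of mean $\lambda$, put $X_\alpha=\mathrm{pot}(y_\beta)-\lambda-\mathrm{pot}(g_\alpha)$. Then
$$X_\alpha=\begin{cases}4Q&\text{if }g_\alpha\text{ exits},\\ D_\beta-b_\alpha&\text{if }g_\alpha\text{ returns and the path from }y_\beta\text{ exits}.\end{cases}\tag{5}$$
If there are two cycles with different means, put $X_\alpha=M$ when that of body $\beta$ is better, and $X_\alpha=-M$ otherwise.

Define *scores* by $s(g)=0$ and $s(y_\beta)=X_\alpha$. The score of an arc is its weight plus the score of its target. The score of any other vertex of the table is that of its chosen arc.

Each vertex other than $g$ moves to an arc of maximum score. With one cycle, this follows from (1), because lengths depend only on levels. With two cycles, it follows because $M$ exceeds every difference of path weights in a body.

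**Lemma 5.2.** *Suppose that a body is calm with profile $\kappa$ and that $X\le4Q$. Let $x$ be the word with $x_i=1$ exactly when $\kappa_i=0$.*

1. *After one step, the body shows $x$ and is calm with profile $(\max(\kappa_i-1,0))_i$.*
2. *Suppose also that it already shows $x$, that all $\kappa_i\le1$, and that $X$ is a negative integer. Put $H_i=\sum_{h>i}x_h2^h$. After one step, the body is armed for the word whose $i$-th bit is $1$ exactly when*
$$q_2+X<H_i<q_1+X.\tag{6}$$

*Proof of Item 1.* In a locked cell, the path from $u$ exits at $e_0$ or $e_2$, so
$$X-p-U\le s(u)\le X-p.$$
The path from $r_{i+1}$ either reaches $g$ with nonnegative weight or exits in a locked cell of a later stage. Hence $s(r_{i+1})\ge X-p_i-U$. In the same way, $s(u^+)\ge X-Y+U$ in every cell.

Consider cell $j$ of stage $i$.

- If $j<\kappa_i$, then $s(u^+)\le X-p-2U$. So $u$ keeps $v$, and all $e_h$ keep their exits.
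- If $j\ge\kappa_i$, then $s(u^+)=s(r_{i+1})>X-p$. The arc to $v$ has score at most $\max(s(u^+),X)-p$. So $u$ chooses $u^+$.

If $\kappa_i=0$, the one arc at $r_i$ wins by $2^i$. Otherwise its score is at most $Q+X-p_i-2U<s(r_{i+1})$, and the zero arc wins.

It remains to check the other conditions for calmness. The vertex $f$ keeps $g$, since $X-Y<0$. If $e_0$ chooses its exit, then so do $e_1$ and $e_2$, since $q_0<q_1,q_2$.

Finally, $v'$ keeps $e_0$. If $e_1$ does not currently exit, then neither does $e_0$, and $e_0$ wins by $2Y$. If $e_1$ exits, the arc to it has score below $X+4Q-2Y$, while $s(e_0)\ge X-Y$.

*Proof of Item 2.* Every cell of stage $i$ now has $s(u^+)=H_i\ge0>X$. So $e_0$ chooses $u^+$. For $h=1,2$, the vertex $e_h$ exits exactly when $q_h+X>H_i$, and equality is impossible.

Also, $v$ chooses $v'$. If $e_2$ does not currently exit, then $v'$ wins by $U$. If it does, the arc to $e_2$ has score below $X$, while $s(v')\in\{X,H_i\}$. ∎

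**Lemma 5.3.** *Suppose that a body is armed for $x$ at time $t$, that $X=M$ at time $t$, and that $X=4Q$ at time $t+1$. Then at time $t+2$ it is calm with profile $(6(1-x_i))_i$. If $x\ne Q-2$, then at times $t+1$ and $t+2$ the path from its header exits before $g$.*

*Proof.* At time $t$, the paths from all vertices of the table reach $g$, except for those $e_1$ and $e_2$ that exit. Therefore, at time $t+1$:

- $f$ and all $e_h$ exit;
- all cells are free, and all $r_i$ take their one arcs;
- $v'$ chooses $e_1$ exactly when $e_1$ exited at time $t$;
- $v$ chooses $e_2$ exactly when $e_2$ exited at time $t$.

The path from the header now exits at $f$, and $X-Y\le s(u^+)<X-Y+Q$ in every cell.

If $x_i=1$, the path from $v$ exits at $e_1$. The arc from $u$ to $v$ then has score below $X+4Q-2Y$, and the cell stays free. If $x_i=0$, that path exits at $e_0$ or $e_2$. The arc then has score at least $X-p-U\ge X-Y+U$, and $u$ takes it.

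In the same step, all $e_h$ keep their exits, $v'$ chooses $e_0$, $f$ chooses $g$, and every $r_i$ keeps its one arc. This gives the stated profile. If some $x_i$ is zero, the path from the header exits in a locked cell. ∎

We say that the policy is in *state $(\alpha,c,x')$* if the following hold.

- It has two inner cycles. The one in body $\alpha$ is strictly better and has weight $c\ge-3Q$.
- Body $\alpha$ shows some word $x$ and is calm with profile $(4(1-x_i))_i$.
- Body $\beta$ is armed for $x'$.

**Lemma 5.4.** *Suppose that the state at time $T$ is $(\alpha,c,x')$, where $x'\ne Q-2$ and $c'=\beta+x'>c$. Suppose that $b_\alpha\in\{0,-3Q\}$ is constant at times $T,\dots,T+4$, and that $b_\beta=0$ at times $T+3$ and $T+4$. Then at times $T+1,\dots,T+3$ all vertices have value $c/L$, and the state at time $T+4$ is $(\beta,c',x'')$ for some word $x''$. Moreover:*

1. *If $b_\alpha=-3Q$ and $c'=0$, then $x''=0$.*
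2. *If $b_\alpha=0$ and $c'=c+1$, then $\alpha+x''=c+2$.*

*Proof.* At time $T$ we have $X_\alpha=-M$ and $X_\beta=M$. Comparing values, $g_\alpha$ keeps returning and $g_\beta$ switches to its exit.

As long as $g_\alpha$ returns and $g_\beta$ exits, (2) and (5) give $X_\alpha\le-1$ and $X_\beta=4Q$. By (3), $g_\alpha$ then keeps returning. By Lemma 5.2, body $\alpha$ keeps showing $x$ for four steps, while its profile drops to zero.

By Lemma 5.3 and (2), $D_\beta\le-15Q$ at times $T+1$ and $T+2$. Since $b_\beta\le0$, the quantity (4) for $g_\beta$ is then at most $4Q-15Q+3Q<0$. So $g_\beta$ still exits at time $T+3$.

By Lemma 5.2, body $\beta$ shows $x'$ at times $T+3$ and $T+4$, and its profile at time $T+4$ is $(4(1-x'_i))_i$. At time $T+3$ we have $D_\beta=c'-4Q$, so (4) equals $c'-c>0$. Hence $g_\beta$ returns at time $T+4$, closing a cycle of weight $c'$.

At time $T+3$, Lemma 5.2(2) applies to body $\alpha$ with $X_\alpha=c'-4Q-b_\alpha$. So this body is armed at time $T+4$, for the word $x''$ given by (6).

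In Item 1, $q_2+X_\alpha>2Q>H_i$, so all bits are zero.

In Item 2, $c=\alpha+x$, and so $H_i=c-\rho$ with $\rho=c\bmod2^{i+1}$. Condition (6) becomes
$$2^i\le\rho+2<2^{i+1}.$$
This says that bit $i$ of $c+2$ is $1$. Since $c+2<Q$, the claim follows. ∎

*Proof of Theorem 3.2.* Start from a good policy. Let $j\le k$ be the least index at which $Z_*$ bails out, and put $\tau=81k-j+1$. Then $2B+3\le\tau\le81k$.

*The alarms before time $\tau$.* Suppose that the routes through $Z_0$ and $Z_*$ both use a bail-out. Then every cycle of the policy has mean below $\theta_0$:

- An outer cycle has mean below $-6Q/L$.
- An inner cycle of body 1 has weight below $-M+2Q$ and length at most $L$.
- All bail-out routes through $Z_0$ have the same $\theta_0$-weight. So an inner cycle of body 0 has $\theta_0$-weight at most $Q-2-3Q-\theta_0L<0$.

Since $\theta_0<\theta_1$, Lemma 5.1 and induction show that all alarms are closed at times $1,\dots,\tau-1$, and that $Z_*$ is open from time $\tau$ on. Each of $Z_0$ and $Z_1$ stays closed through time $89k\ge\tau+6$, as long as its value stays below its threshold.

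*The bodies before time $\tau$.* At times $1,\dots,\tau-1$ we have $b_1=-3Q-M$, so $g_1$ chooses its exit. With two cycles this follows by comparing values, and with one cycle it follows from (3) or (4). Hence $g_1$ exits at times $2,\dots,\tau$. By (3), $g_0$ returns at times $3,\dots,\tau+1$.

If $X$ is constant for $B$ steps, every vertex of the body then follows a path of maximum score, by induction in reverse topological order. For $X\le4Q$, such a policy has all cells free and takes all one arcs. Moreover, $f$ chooses $g$, each $v'$ chooses $e_0$, and $e_0$ exits only if $e_1$ and $e_2$ do. So the body shows $Q-2$ and is calm with zero profile.

This applies to body 1 from time $B+2$ on, because $X_1=4Q$. Then $X_0=(Q-1-4Q)+3Q=-1$, so it applies to body 0 from time $2B+2$ on.

*Starting the counter.* At time $\tau$, the only cycle lies in body 0 and has weight $-2Q-2$. Now $b_1=-3Q$, so (4) for $g_1$ equals $1$. At time $T=\tau+1$, body 1 therefore has a cycle of weight $-2Q-1$. By Lemma 5.2(2) with $X_0=-1$, body 0 is armed for the word $0$. The state is $(1,-2Q-1,0)$.

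We apply Lemma 5.4 twice. The next state of an alarm depends only on its current state and value, so the hypotheses on $b_0$ and $b_1$ can be checked step by step.

The value of $y_0$ is below $\theta_0$ through time $T$, and above it at time $T+1$. So $b_0=0$ from time $T+2$ on. The value of $y_1$ is below $\theta_1$ through time $T+4$, so $b_1=-3Q$ at times $T,\dots,T+5$. By Item 1 of the lemma, the state at time $T+4$ is $(0,0,0)$.

At time $T+5$, the value of $y_1$ is $0>\theta_1$. So $b_1=0$ from time $T+6$ on, as the second application requires. All alarms then remain open.

*Counting.* By Lemma 5.4(2) and induction, the best cycle at time $T+4(c+1)$ has weight $c$, for $c=0,1,\dots,Q-3$. These cycles are suboptimal, and values never decrease. So no vertex attains its optimal value during the first $4(Q-2)\ge2^{k+2}$ iterations. ∎

## 6 Extensions

**Policy Initialization.** If the algorithm is restarted from $r$ uniformly random policies of $P_k$, then all runs are exponentially long with probability at least $1-3r2^{-k}$.

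The lower bound also covers both initializations discussed by Asadi et al. [2025]. For the least-index rule, give the inner vertices of the bail-outs the smallest indices. For the heaviest-edge rule, add $2M$ to the first edge of every bail-out and subtract $2M$ from its last edge. Both rules then select a good policy. The proof is unaffected, since it uses neither the vertex order nor the distribution of weight along an arc.

**Discounted-sum Objectives.** For each $k$, the runs of Section 5 also take at least $2^{k+2}$ iterations for every discount factor $\gamma$ sufficiently close to $1$. As $\gamma\to1$, the discounted payoff of taking $(v,u)$ and then following $\sigma$ is
$$\frac{\mathrm{val}^\sigma(u)}{1-\gamma}+w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)+C+o(1),$$
where $C$ depends only on the cycle reached. Section 5 compares only options that reach the same cycle or cycles of different means, and it allows ties to be broken arbitrarily. There are finitely many policies, so all its strict comparisons persist for $\gamma$ near $1$.

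**Limits of Reversal.** Bounded treewidth cannot replace reducibility in Corollary 3.4. The disjoint union of $P_k$ and its reverse has bounded treewidth, and Howard's algorithm takes exponentially many iterations on it in both directions.

## 7 Conclusion and Future Work

On reducible mean-payoff DMDPs, Howard's algorithm can take exponentially many iterations from almost every initial policy. After edge reversal it always takes $O(dn^2)$ iterations.

Several questions remain open. We do not know whether the factor $d$ is necessary. The graphs in Theorem 3.3 are dense, so a near-linear bound may hold for sparse co-reducible graphs. Finally, our upper bound covers only deterministic transitions and the mean-payoff objective. Analogues for discounting and for probabilistic programs would be of interest.
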